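# Which Treatment Ratios Should Be Tested? Minimax Regret Designs under Monotone Social Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under anonymous interaction, a planner chooses the fraction of a population to treat. Han, Owusu and Shin (2022) study this choice from a given finite menu. We ask which fractions an experiment should test when all are feasible and only the direction of the spillover is known. We find the number of clusters needed for maximum regret $\varepsilon$, with the exact asymptotic constant, uniformly in the sample size per cluster. With many small samples the experiment needs $\frac{7+\sqrt3\,\pi}{18}\,\varepsilon^{-3}\log(1/\varepsilon)$ subjects. The optimal density of tested fractions is then unique: it has the arcsine shape on $[1/4,3/4]$ and is linear on either side. A pessimistic lottery rule attains the bound. The multinomial empirical success rule needs at least 1.7 times as many subjects on any menu, and about 4.88 times as many on the best balanced, equally spaced menu.

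*Keywords:* saturation design, social interaction, minimax regret, monotone spillovers, exact constants.

*JEL Classification:* C44, C90.

## 1 Introduction

A government that plans a vaccination campaign or a job placement program must decide how many people to treat. The outcome of each person depends on that decision, so a pilot study tries different treatment ratios in different clusters. The ratios in the pilot are usually round numbers, although the government could later implement any ratio.

Han, Owusu and Shin (2022), henceforth HOS, formulate the choice of a ratio as a statistical decision problem. They fix a finite menu and propose the multinomial empirical success (MES) rule, which selects the ratio with the highest estimated welfare. They allocate the sample over the menu by minimizing an upper bound on regret, and they suggest that the menu can approximate an interval if outcomes are smooth.

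In this paper the menu is part of the design, and regret is measured against the best ratio in $[0,1]$. We do not assume smoothness, which can fail at a herd immunity threshold or a tipping point. We assume only that the mean outcomes of treated and untreated people move in a common, known direction as the ratio rises.

We make three contributions. First, we solve the design problem to first order, jointly over all fixed designs and all rules. One formula gives the necessary number of clusters and their placement for every sample size per cluster. The optimal placement is uniform when samples are very large and has an explicit U shape when they are small. Second, we construct a rule that attains the optimum and show that the MES rule cannot attain the minimal total sample size on any menu. Third, we solve the problem under arbitrary cluster-level shocks. The optimal density is then proportional to the square of the U-shaped one.

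Section 2 sets up the model. Section 3 defines the rule and bounds its regret in finite samples. Section 4 gives the optimality theorem and three applications, and Section 5 concludes. Proofs are in the appendix.

### 1.1 Related Literature

Our criterion comes from Manski (2004), Stoye (2009) and Hirano and Porter (2009). Manski and Tetenov (2016) choose sample sizes to guarantee regret $\varepsilon$ among finitely many treatments. Manski (2013) studies identification under monotone interactions, and Manski (2010) uses monotonicity to choose a vaccination rate under partial knowledge. Baird et al. (2018), Borusyak, Hull and Munro (2026), and Karwa and Airoldi (2026) design spillover experiments for estimation or power. Viviano and Rudder (2020) learn policies from local perturbations of a smooth welfare function.

The order $\varepsilon^{-3}$ is familiar. If treated outcomes are zero, our welfare is the revenue from a posted price. Kleinberg and Leighton (2003) and Paes Leme et al. (2023) prove lower bounds for pricing by hiding a small bump in a revenue curve. The latter obtain the order $\varepsilon^{-3}$, up to logarithms, for adaptive queries. For maximizing a Lipschitz function from a passive design, Paquier et al. (2026) obtain the rate $(\log N/N)^{1/3}$ without sharp constants. Zhao (2026) finds exact constants for a different problem, the sequential certification of a Lipschitz maximizer as the error probability vanishes. To our knowledge, the minimax constants and optimal designs below are new.

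Several of our tools are borrowed. Matching a kernel to the least favorable bump follows Korostelev (1993) and Donoho (1994). Dümbgen (2003) uses one-sided triangular kernels for monotone confidence bands. Our logarithmic score follows Catoni (2012) and the pessimistic policy selection of Sakhi et al. (2024).

## 2 Framework

The population consists of large clusters. As in HOS, interaction is anonymous: an outcome depends on own treatment $t\in\{0,1\}$ and on the treated fraction $p$ of the cluster. We reserve $\pi$ for the circle constant. A state $\theta$ specifies the distributions of the potential outcomes $Y_t(p)\in[0,1]$. Welfare is
$$U(p)=(1-p)m_0(p)+p\,m_1(p),\qquad m_t(p)=E_\theta Y_t(p),$$
and $U^*=\sup_{p\in[0,1]}U(p)$.

**Assumption 1 (Monotone Interaction).** The functions $m_0$ and $m_1$ are nondecreasing.

Let $\Theta$ be the set of all such states. The case of two nonincreasing functions reduces to this one by exchanging the treatment labels and replacing $p$ with $1-p$.

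**Example 2.1 (Vaccination).** Wider coverage protects both vaccinated and unvaccinated people. Outcomes are net of the cost of the vaccine, so full coverage need not be optimal.

**Example 2.2 (Job placement).** Crépon et al. (2013) test five equally spaced ratios. If assisted job seekers displace others, both functions are nonincreasing.

A common direction is essential. Suppose instead that $m_0=\mathbf 1\{p\ge a\}$ and $m_1=\mathbf 1\{p\le a\}$. Welfare is 1 at $a$ and at most $\max(a,1-a)$ elsewhere. A finite experiment cannot locate $a$ between two tested ratios, so maximum regret is at least $1/2$.

A *design* is a fixed list $p_1,\dots,p_K$ of ratios, one per cluster, with repetitions allowed.

**Assumption 2 (Sampling).** In cluster $k$ we observe $n$ pairs $(T_{ki},Y_{ki})$. Here $T_{ki}$ is Bernoulli$(p_k)$, and given $T_{ki}=t$ the outcome is distributed as $Y_t(p_k)$. All $N=nK$ pairs are independent.

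A rule $\delta$ maps the data to a possibly randomized ratio. Its regret is
$$R(\delta,\theta)=U^*-E_\theta U(\delta).$$
A design is *$\varepsilon$-sufficient* if some rule has $\sup_{\theta\in\Theta}R(\delta,\theta)\le\varepsilon$. Let $K^*(\varepsilon,n)$ be the smallest number of clusters in such a design.

## 3 Pessimistic Lottery Rule

The MES rule evaluates each ratio using only the observations at that ratio. Averaging over nearby ratios reduces noise but is biased for the welfare of any one of them. The average is, however, unbiased for the welfare of a lottery over those ratios. We therefore compare lotteries.

A *candidate* $z$ consists of weights $\lambda_1,\dots,\lambda_K\in[0,1)$, not all zero, and guesses $\mu_0,\mu_1\in[0,1]$ of the two means. Put $\Lambda_z=n\sum_k\lambda_k$. The candidate's lottery selects $p_k$ with probability $n\lambda_k/\Lambda_z$, and its welfare is
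$$\bar U_z=\frac{n}{\Lambda_z}\sum_k\lambda_kU(p_k).$$
Write $u_z(p)=(1-p)\mu_0+p\mu_1$ and $X_{ki}=Y_{ki}-\mu_{T_{ki}}$. For a finite family $\mathcal Z$ of candidates, define the scores
$$\hat L_z=\frac1{\Lambda_z}\Big[\sum_{k,i}\big\{\lambda_ku_z(p_k)+\log(1+\lambda_kX_{ki})\big\}-\log|\mathcal Z|\Big].$$
The *pessimistic lottery (PL) rule* runs the lottery with the highest score.

**Theorem 1.** *Let $S_k=E_\theta X_{k1}^2$, which depends on $z$. For every design and state,*
$$R(\delta^{PL},\theta)\le\min_{z\in\mathcal Z}\Big\{U^*-\bar U_z+\frac1{\Lambda_z}\Big[\log|\mathcal Z|+n\sum_k\frac{\lambda_k^2S_k}{2(1-\lambda_k)}\Big]\Big\}+\max_{z\in\mathcal Z}\frac1{\Lambda_z}.$$

Only the variance of the comparison candidate enters the bound. Noisy outcomes at other ratios do no harm, which is not true of the MES rule.

## 4 Asymptotic Optimality

We first describe the hardest states. Let $d=m_0-m_1>0$ at the optimal ratio. Monotonicity lets welfare fall with slope at most $d$ to the right of the optimum, but allows a sudden drop to the left. Nature can therefore hide a right triangle of height $\varepsilon$ and base $\varepsilon/d$ in a flat welfare curve.

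A large $d$ narrows the triangle but limits the noise. The largest variance compatible with $d\in[0,1]$ is
$$V(p,d)=\max\big\{(1-p)\mu_0(1-\mu_0)+p\mu_1(1-\mu_1):\ \mu_0,\mu_1\in[0,1],\ \mu_0-\mu_1=d\big\}.$$
Define
$$\ell=\log(1/\varepsilon),\qquad \tau=\frac{n\varepsilon^2}{\ell},\qquad \Psi(h)=\sum_{j\ge1}\Big(1-\frac jh\Big)_+^2 .$$
The function $\Psi$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Let $H$ be its inverse.

Suppose that clusters are spaced $\varepsilon/g$ apart and the triangle starts just after one of them. It then carries Kullback–Leibler information about $n\varepsilon^2\Psi(g/d)/(2V)$. Finding it among roughly $1/\varepsilon$ locations requires information $\ell$. This suggests the density
$$g_\tau(p)=\max_{d\in[0,1]}\ d\,H\Big(\frac{2V(p,d)}{\tau}\Big),\qquad G(\tau)=\int_0^1g_\tau(p)\,dp .$$
The main theorem shows that this calculation is exact.

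**Theorem 2.** *Fix $\gamma>0$ and an interval $J\subset[0,1]$ of positive length. There is $\varepsilon_0>0$ such that the following hold for all $\varepsilon<\varepsilon_0$ and all $n\ge1$.*

*(i) Every $\varepsilon$-sufficient design has at least $(1-\gamma)\varepsilon^{-1}\int_Jg_\tau$ clusters with ratios in $J$.*

*(ii) On some design with at most $(1+\gamma)G(\tau)/\varepsilon$ clusters, a PL rule has maximum regret at most $\varepsilon$.*

*Consequently, $\varepsilon K^*(\varepsilon,n)/G(\tau)\to1$ as $\varepsilon\to0$, uniformly in $n$.*

The design in (ii) places clusters at equally spaced quantiles of $g_\tau/G(\tau)$, with a vanishing share added at $p=1$.

The theorem also holds for nonrandomized rules. Add $\lceil3\log_2K\rceil$ clusters at $p=1/2$ and use their treatment indicators as fair coins. These reproduce any lottery on $K$ points within $K^{-2}=O(\varepsilon^2)$ in total variation, and the proof of (ii) leaves room for this error.

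### 4.1 Application 1: Optimal Experiment Design

The formula is explicit at both extremes of $\tau$. Define
$$c(p)=\begin{cases}\dfrac{1}{12\sqrt{3p(1-p)}},& \tfrac14\le p\le\tfrac34,\\[3mm] \dfrac4{27}\max(p,1-p),&\text{otherwise.}\end{cases}$$
Call a sequence of $\varepsilon$-sufficient designs *efficient* if $K/K^*\to1$.

**Corollary 1.** *Let $\varepsilon\to0$.*

*(i) If $\tau\to\infty$, then $K^*\sim1/\varepsilon$. The empirical distribution of the ratios in every efficient sequence converges to the uniform distribution.*

*(ii) If $\tau\to0$, then*
$$nK^*\sim\frac{7+\sqrt3\,\pi}{18}\cdot\frac{\log(1/\varepsilon)}{\varepsilon^3}.$$
*The empirical distribution of the ratios in every efficient sequence converges to the distribution with density $f^*=108\,c/(7+\sqrt3\,\pi)$. If the ratios must be equally spaced, apart from a vanishing share at 1, the constant becomes $8/9$.*

*(iii) Fix $n$. The optimal constant in (ii) is unchanged if the ratios are drawn independently from a distribution of the planner's choice and regret is averaged over the draw.*

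Part (iii) covers randomized saturation designs with an independent first stage, on any menu. For fixed $n$, part (ii) says that minimax regret with $N$ subjects is
$$(1+o(1))\Big(\frac{7+\sqrt3\,\pi}{54}\cdot\frac{\log N}{N}\Big)^{1/3}.$$

The density $f^*$ falls from 1.29 at the endpoints to 0.84 at the center. To see why, note that a large gap $d$ forces at least one mean toward 0 or 1, where the variance is small. At extreme ratios, nature can give this small variance to the minority group and keep the majority noisy. At central ratios it cannot.

### 4.2 Application 2: The Cost of the MES Rule

The MES rule maximizes $\hat U(p)=(1-p)\bar Y_0(p)+p\bar Y_1(p)$ over a finite menu, where $\bar Y_t(p)$ is a cell mean. We require at least two subjects at each menu ratio and set the mean of an empty cell to zero. The menu and its sample sizes may depend on $\varepsilon$.

**Theorem 3.** *Let $\varepsilon\to0$, and require the MES rule to have maximum regret at most $\varepsilon$.*

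*(i) Among equally spaced menus with equal sample sizes, the smallest total sample size is $(27/8+o(1))\,\ell/\varepsilon^3$.*

*(ii) For all small $\varepsilon$, every menu and allocation needs at least $1.19\,\ell/\varepsilon^3$ subjects.*

The constant in (ii) is only a lower bound. The table collects the results.

| Design | Rule | Subjects, in units of $\ell/\varepsilon^3$ |
|---|---|---|
| Density $f^*$ | PL | $(7+\sqrt3\pi)/18\approx0.691$ |
| Equally spaced | PL | $8/9\approx0.889$ |
| Any | MES | at least $1.19$ |
| Equally spaced and balanced | MES | $27/8=3.375$ |

Starting from the last row, changing the rule and refining the grid divides the sample size by 3.80. Moving to $f^*$ divides it by a further 1.29.

### 4.3 Application 3: Cluster-level Shocks

Members of a cluster may share a shock. To allow this, give each cluster its own pair of nondecreasing functions $\tilde m_0,\tilde m_1:[0,1]\to[0,1]$, drawn independently across clusters from an unknown common law. Welfare is defined from $m_t=E\tilde m_t$. In place of Assumption 2, we observe $\tilde m_0(p_k)$ and $\tilde m_1(p_k)$ for cluster $k$, as in a census.

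**Theorem 4.** *In this model, the smallest number of clusters in an $\varepsilon$-sufficient design is*
$$\Big(\frac{37}{108}+\frac{3\log3}{16}+o(1)\Big)\frac{\log(1/\varepsilon)}{\varepsilon^3}.$$
*The empirical distribution of the ratios in every efficient sequence converges to the distribution with density proportional to $c(p)^2$.*

## 5 Conclusion

We have determined how many clusters a saturation experiment needs, and where to put them, when only the direction of the spillover is known. Equal spacing is optimal when cluster means reveal welfare almost exactly. When noise dominates, extreme ratios should receive more clusters and the rule should pool nearby ratios.

The constants are first-order limits, and we do not claim that they are accurate in small experiments. We have not treated sequential experiments, or designs that correlate the random ratios across clusters and average regret over the draw. Such correlation can help: with noiseless data, a randomly shifted grid of mesh $2\varepsilon$, together with $p=1$, has expected regret at most $\varepsilon$. The exact constants for these larger classes remain open.

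## Appendix

**Proof of Theorem 1.** We have $|X_{ki}|\le1$ and $EX_{ki}=U(p_k)-u_z(p_k)$. By independence,
$$E\exp\{\Lambda_z(\hat L_z-\bar U_z)\}=\frac1{|\mathcal Z|}\prod_{k,i}(1+\lambda_kEX_{ki})\,e^{-\lambda_kEX_{ki}}\le\frac1{|\mathcal Z|}.$$
Since $x_+\le e^x$, the variable $Q=\sum_z(\hat L_z-\bar U_z)_+$ has mean at most $\max_z\Lambda_z^{-1}$. The selected candidate $\hat z$ satisfies $\bar U_{\hat z}\ge\hat L_{\hat z}-Q\ge\hat L_z-Q$ for every $z$. Take expectations, and bound $E\hat L_z$ using $\log(1+x)\ge x-x^2/\{2(1-\lambda)\}$ for $|x|\le\lambda<1$. ∎

**Lemma 1.** *Let $\gamma\in(0,1]$.*

*(a) We have $h/3-1\le\Psi(h)\le h/3$, and $\Psi(h)/h$ is nondecreasing. For $h\ge1$, $\Psi((1+\gamma)h)\ge\Psi(h)+\gamma^2h/96$.*

*(b) $V$ is 1-Lipschitz in each argument, $V\le V(p,0)=1/4$, and $\max_d dV(p,d)=c(p)\ge1/16$.*

*(c) We have $\max\{1,6c/\tau\}\le g_\tau\le\min\{6c/\tau+3,\ H(1/(2\tau))\}$. Every maximizer in the definition of $g_\tau$ is at least $1/7$, and $\max g_\tau\le7\min g_\tau$.*

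*(d) For $d\in(0,1]$, $\ \tau\Psi((1+\gamma)g_\tau(p)/d)\ge2V(p,d)+\gamma^2/256$.*

*(e) If $|p-p'|\le\gamma^2/512$, then $g_\tau(p')\le(1+\gamma)g_\tau(p)$.*

*Proof.* (a) The first bounds compare the sum with an integral. For monotonicity, put $x=1/h\in[1/(r+1),1/r]$ with $r$ a positive integer. The derivative of $x\sum_{j\le r}(1-jx)^2$ is $\sum_{j\le r}(1-jx)(1-3jx)$. This is convex in $x$, with endpoint values $-r/(2r+2)$ and $(1-r)/(2r)$, so it is nonpositive. For $h\le1$, $\Psi$ vanishes.

Replacing $h$ by $(1+\gamma)h$ raises the $j$th term by at least $\gamma^2j^2/(4h^2)$ when $j\le h$. The last claim follows from $\sum_{j\le h}j^2\ge h^3/24$.

(b) By symmetry take $p\le1/2$. With $u=\mu_1+(1-p)d$, the maximand in $V$ equals $\frac14-p(1-p)d^2-(u-\frac12)^2$. Hence
$$V(p,d)=\begin{cases}\frac14-p(1-p)d^2,&d\le\frac1{2(1-p)},\\ (1-p)d(1-d),&\text{otherwise,}\end{cases}\tag{1}$$
and the first expression is an upper bound for all $d$. This gives the first two claims.

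The product of $d$ and the first expression peaks at $d=\{12p(1-p)\}^{-1/2}$, which lies in the first range exactly when $p\ge1/4$. If $p<1/4$, then $dV$ increases on the first range and peaks at $d=2/3$ in the second. The resulting values are $c(p)$.

(c) By (a), $3y\le H(y)\le3y+3$. Together with $H\ge1$ and $V\le1/4$, this gives the stated bounds. Put $A=\max\{1,3/(8\tau)\}$. At a maximizer $d$ we have $A\le g_\tau\le d\{3/(2\tau)+3\}\le7dA$, which gives the rest.

(d) Put $h=g_\tau(p)/d$. Then $h\ge1$, $\tau\Psi(h)\ge2V(p,d)$ and $\tau h\ge3/8$. Apply (a).

(e) By (b) and (d), $(1+\gamma)g_\tau(p)/d\ge H(2V(p',d)/\tau)$ for every $d>0$. ∎

**Proof of Theorem 2(i).** Fix $\gamma\in(0,1)$ and put $\eta=\gamma/30$. All estimates are uniform in $n$ and in the design.

*Step 1: a flat state.* Let $I=(p_0,p_0+r)\subset[0,1]$. Let $d_0\ge1/7$ attain $g_\tau(p_0)$, and let $(\mu_0,\mu_1)$ attain $V_0=V(p_0,d_0)$. Starting from $m_t(p_0)=\eta+(1-2\eta)\mu_t$, solve
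$$m_t'=\frac{d}{v}\,m_t(1-m_t),\qquad d=m_0-m_1,\quad v=(1-p)m_0(1-m_0)+p\,m_1(1-m_1).\tag{2}$$
We have $d(p_0)=(1-2\eta)d_0$, and concavity gives $v(p_0)\ge(1-2\eta)V_0+\eta/2$.

The initial conditions lie in a compact set near which (2) is smooth. So for all $r$ below a threshold depending only on $\gamma$, the solution exists on the closure of $I$, has uniformly bounded first and second derivatives, and satisfies
$$\tfrac\eta2\le m_t\le1-\tfrac\eta2,\qquad(1-3\eta)d_0\le d\le d_0,\qquad v\ge(1-2\eta)V_0+\tfrac\eta4 .\tag{3}$$
Fix such an $r\le\gamma^2/512$.

On $I$ both means increase, and $U'=-d+(1-p)m_0'+pm_1'=0$. Call the constant welfare $u$. Set both means to zero to the left of $p_0$ and keep them constant to the right of $I$. With Bernoulli outcomes this defines a state $\theta_\circ\in\Theta$ in which $U\le u$ everywhere.

*Step 2: hidden triangles.* Put $w=\varepsilon/\{(1-4\eta)d_0\}$. For a window $[a,a+w]\subset I$, define $\theta_a$ by replacing $m_t(p)$ with $m_t(a+w)$ on the window. Monotonicity is preserved. In $\theta_a$, welfare is at most $u$ outside the window, while
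$$U(a)=u+d(a+w)\,w\ge u+(1+\eta)\varepsilon.\tag{4}$$

Let $x_k=a+w-p_k$ for $p_k$ in the window, and $x_k=0$ otherwise. By (3), the log likelihood ratio of $\theta_a$ to $\theta_\circ$ for one observation at $p_k$ is $O(x_k)$. By Taylor expansion and (2), its mean under $\theta_a$ is
$$(1+O(\varepsilon))\frac{x_k^2}2\Big\{\frac{(1-p_k)m_0'^2}{m_0(1-m_0)}+\frac{p_km_1'^2}{m_1(1-m_1)}\Big\}=(1+O(\varepsilon))\frac{d(p_k)^2x_k^2}{2v(p_k)}.\tag{5}$$

*Step 3: many sparse windows.* Let $\nu$ count the design points in $I$, with multiplicity. Put $h=g_\tau(p_0)/d_0$, so that $\tau\Psi(h)=2V_0$, and put $\beta=(1-\gamma)h/w$. Suppose that
$$\nu(I)\le(1-\gamma)\beta r.\tag{6}$$

We use the one-sided maximal inequality of Riesz (1932). For a finite measure $\nu$ on the line, the set of $a$ such that $\nu((a,a+x])>\beta x$ for some $x>0$ has Lebesgue measure at most $\nu(\mathbb R)/\beta$. Hence the points $a\in I$ with
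$$\nu((a,a+x])\le\beta x\quad\text{for all }x>0\tag{7}$$
have measure at least $\gamma r$. Discard the atoms of $\nu$ and the points within $w$ of the right endpoint. Among the rest, take a maximal subset with mutual distances above $w$. It has at least $(\gamma r-w)/(2w)$ elements, which is of order $1/\varepsilon$, and their windows are disjoint.

For each chosen $a$, (7) puts the $j$th design point after $a$ at distance at least $j/\beta$. Lemma 1(a) then gives
$$n\sum_kx_k^2\le nw^2\Psi((1-\gamma)h)\le(1-\gamma)nw^2\Psi(h)=\frac{2(1-\gamma)V_0\,\ell}{(1-4\eta)^2d_0^2}.\tag{8}$$

*Step 4: change of measure.* By (3), (5) and (8), the total log likelihood ratio has variance $O(\ell)$ under $\theta_a$. For small $\varepsilon$ its mean is at most
$$(1+O(\varepsilon))\frac{1-\gamma}{1-10\eta}\,\ell\le\Big(1-\frac\gamma2\Big)\ell .$$
By Chebyshev's inequality it exceeds $(1-\gamma/4)\ell$ with probability $O(1/\ell)$. Thus every rule satisfies
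$$P_{\theta_a}(\delta\in[a,a+w])\le O(1/\ell)+\varepsilon^{-1+\gamma/4}P_{\theta_\circ}(\delta\in[a,a+w]).$$
The windows are disjoint, so the last probability is $O(\varepsilon)$ for some $a$. By (4), regret in that state is at least $(1+\eta)(1-o(1))\varepsilon>\varepsilon$.

An $\varepsilon$-sufficient design therefore violates (6). By Lemma 1(e),
$$\nu(I)\ge\frac{(1-\gamma)^2(1-4\eta)}{(1+\gamma)\,\varepsilon}\int_Ig_\tau .$$
Sum over a partition of $J$ into short intervals. Since $\gamma$ is arbitrary, (i) follows. ∎

**Proof of Theorem 2(ii).** Fix $\gamma\in(0,1]$ and $\eta\le\gamma^2/4000$ with $1/\eta$ an integer. Extend $V$ and $g_\tau$ to $p>1$ by their values at 1. All estimates are uniform in $n$ and $\theta$.

*Step 1: the design.* Take a continuous function $\rho\ge(1+\gamma)^3g_\tau$. Define $q_k$ by $\int_0^{q_k}\rho=k\varepsilon$, keep those $q_k\le1+2\varepsilon/\eta$, and set $p_k=\min(q_k,1)$. For $\rho=(1+\gamma)^3g_\tau$, Lemma 1(c) gives
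$$K\le(1+\gamma)^3(1+14\varepsilon/\eta)\,G(\tau)/\varepsilon.$$

*Step 2: the candidates.* Put $\varepsilon_1=(1-2\eta)\varepsilon$. Index the candidates by
$$a\in\{0,\eta\varepsilon,2\eta\varepsilon,\dots\}\cap[0,1+\eta\varepsilon],\qquad d\in\{\eta,2\eta,\dots,1\},\qquad\mu_0,\mu_1\in\{0,\eta,\dots,1\},$$
and set
$$b_k=\big(\varepsilon_1-d(q_k-a)\big)_+\mathbf 1\{q_k>a\},\qquad\sigma=V(a,d)+3\eta,\qquad\lambda_k=b_k/\sigma .$$
Then $\lambda_k=O(\varepsilon)$ and $\log|\mathcal Z|=\ell+O(1)$.

On the window $(a,a+\varepsilon_1/d)$, Lemma 1(e) gives $\rho/\varepsilon\ge(1+\gamma)g_\tau(a)/\varepsilon_1$. So the $j$th point $q_k$ after $a$ lies within $j\varepsilon_1/\{(1+\gamma)g_\tau(a)\}$ of $a$, whenever this distance is below $\varepsilon_1/d$. By Lemma 1(d), for small $\varepsilon$,
$$n\sum_kb_k^2\ge n\varepsilon_1^2\,\Psi\Big(\frac{(1+\gamma)g_\tau(a)}d\Big)\ge\ell\,\{2V(a,d)+8\eta\}\ge2\sigma\log|\mathcal Z|.\tag{9}$$
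Since $b_k\le\varepsilon$, every candidate also has $\Lambda_z\ge2\log|\mathcal Z|/\varepsilon$.

*Step 3: a good candidate.* Fix $\theta$ and choose $p^*$ with $U(p^*)\ge U^*-\varepsilon^2$. Write $m_t^*=m_t(p^*)$ and $d^*=(m_0^*-m_1^*)_+$. Choose $z$ with
$$a\in[p^*,p^*+\eta\varepsilon],\qquad d\in[d^*,d^*+\eta],\qquad|\mu_t-m_t^*|\le\eta.$$
If $b_k>0$, then $0\le p_k-p^*=O(\varepsilon)$ and
$$U(p_k)=U(p^*)-(p_k-p^*)(m_0^*-m_1^*)+D_k,\tag{10}$$
where $D_k=(1-p_k)\{m_0(p_k)-m_0^*\}+p_k\{m_1(p_k)-m_1^*\}$. Both terms of $D_k$ are nonnegative. Therefore
$$U^*-U(p_k)\le\varepsilon^2+\eta\varepsilon+d(q_k-a)=\varepsilon^2+(1-\eta)\varepsilon-b_k.\tag{11}$$

Because $U(p_k)\le U^*$, equation (10) also gives $D_k=O(\varepsilon)$. This controls the variance without any continuity assumption. For $Y\in[0,1]$ with mean $m$,
$$E(Y-\mu)^2\le m(1-2\mu)+\mu^2=m(1-m)+(m-\mu)^2,$$
and the bound is 1-Lipschitz in $m$. Hence
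$$S_k\le V(p_k,d^*)+\eta^2+D_k\le V(a,d)+\eta+\eta^2+O(\varepsilon).\tag{12}$$
When $m_0^*<m_1^*$, the first inequality uses $V(p,0)=1/4$. It follows that $S_k/(1-\lambda_k)\le\sigma$ for small $\varepsilon$.

*Step 4: the regret.* Insert (11) and the last bound in Theorem 1:
$$R(\delta^{PL},\theta)\le\varepsilon^2+(1-\eta)\varepsilon+\frac1{\Lambda_z}\Big[\log|\mathcal Z|-\frac{n\sum_kb_k^2}{2\sigma}\Big]+\frac{\varepsilon}{2\log|\mathcal Z|}.$$
The bracket is nonpositive by (9). Regret is therefore at most $(1-\eta/2)\varepsilon$ for small $\varepsilon$. Since $\gamma$ is arbitrary, (ii) follows. ∎

**Proof of Corollary 1.** By Lemma 1(c), $g_\tau\to1$ uniformly as $\tau\to\infty$, and $\tau g_\tau\to6c$ uniformly as $\tau\to0$. Moreover,
$$\int_0^1c=\frac8{27}\cdot\frac7{32}+\frac1{12\sqrt3}\cdot\frac\pi3=\frac{7+\sqrt3\,\pi}{108}.$$
This gives the sample sizes. Applying Theorem 2(i) to $[0,p]$ and $(p,1]$ gives the limiting distributions. For equal spacing, $6\max c=8/9$ is necessary by Theorem 2(i) on short intervals at 0. It is sufficient by the preceding proof with constant $\rho$.

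For sufficiency in (iii), put $\rho=(1+\gamma)^4g_\tau$ on $[0,1+2\varepsilon/\eta]$. Draw $\lceil\varepsilon^{-1}\int\rho\rceil$ points $q_k$ independently with density proportional to $\rho$. For each candidate, $n\sum b_k^2$ is a sum of independent terms in $[0,n\varepsilon^2]$. Since $\Psi(h)\le h/3$, its mean is at least $1+\gamma$ times the second expression in (9). By the multiplicative Chernoff bound, (9) holds for all $O(1/\varepsilon)$ candidates with probability $1-o(\varepsilon)$. Steps 3 and 4 apply on that event.

For necessity, let the ratios have law $f$. Repeat the proof of Theorem 2(i) with $\nu$ equal to the restriction of $Kf$ to $I$. Integration by parts and (7) give
$$E\sum_k x_k^2\le\beta w^3/3=(1-\gamma)w^2h/3.$$
Here $h\to\infty$, so $h/3\sim\Psi(h)$, and the final bound in (8) holds in expectation up to a factor $1+o(1)$. The clusters are independent, and each has log likelihood ratio $O(x_k)$ because $n$ is fixed. The mean and variance bounds in Step 4 therefore still hold. ∎

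**Proof of Theorem 3.**

*Step 1: sufficiency in (i).* Use mesh $1/\lceil3/\varepsilon\rceil$ and $M=\lceil9(1+3\gamma)\ell/(8\varepsilon^2)\rceil$ subjects per ratio. By the identity (10), the best menu ratio loses at most $\varepsilon/3$.

Every cell with positive weight has expected size at least of order $\ell/\varepsilon$. With probability $1-o(\varepsilon)$, all cell sizes are at least their expectations divided by $1+\gamma$. Given such sizes, Hoeffding's lemma shows that each $\hat U(p)-U(p)$ is centered and sub-Gaussian with variance proxy $(1+\gamma)/(4M)$. The expected loss within the menu is at most the expected maximum of these errors, and hence at most
$$\sqrt{(1+\gamma)(\ell+O(1))/(2M)}.$$
Total regret is below $\varepsilon$ for small $\varepsilon$, and $N\sim(1+3\gamma)\frac{27}8\ell/\varepsilon^3$.

*Step 2: a necessary condition.* Fix a small $\kappa>0$ and put $\varepsilon'=(1+\kappa)\varepsilon$. Suppose that $(y,y+s)$ contains no menu ratio, where $y\in[1/5,4/5]$. Put $u=1-y-\varepsilon'$ and take Bernoulli outcomes with
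$$m_0(p)=\begin{cases}u/(1-p),&p\le y,\\1,&p>y,\end{cases}\qquad m_1(p)=\Big(1-\frac{1-u}p\Big)_+ .$$
Welfare equals $1-p$ on $(y,y+\varepsilon')$ and equals $u$ elsewhere, so $U^*=u+\varepsilon'$. Regret at most $\varepsilon$ forces $s<\varepsilon'$.

On $(y,y+\varepsilon')$ outcomes are deterministic, and every menu ratio there has $\hat U\le u+\varepsilon'-s$. The rule loses $\varepsilon'$ whenever another ratio has $\hat U>u+\varepsilon'-s$. These events are independent, and with probability at least $\kappa/(1+\kappa)$ none may occur. Their probabilities therefore sum to at most $\log(1+1/\kappa)$.

Define
$$W(y,p)=\begin{cases}y(p-y)/p,&p\ge y,\\(1-y)(y-p)/(1-p),&p<y.\end{cases}$$
Consider a ratio $p$ with $M\ge2$ subjects, at distance at least $\kappa$ from $0$, $y$ and $1$. Only one of its cells is noisy, and $W(y,p)$ is the asymptotic variance of $\sqrt M\,\hat U(p)$. For small $\varepsilon$ and $0\le x\le\varepsilon'$,
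$$P(\hat U(p)>u+x)\ge C_\kappa\exp\Big\{-\Big(1+\frac\kappa2\Big)\frac{Mx^2}{2W(y,p)}\Big\}\tag{13}$$
with $C_\kappa>0$. It suffices to check this along three kinds of subsequences.

- If $M$ is bounded, use the event that both cells are nonempty and every outcome in the noisy cell is 1.
- If $M\to\infty$ and $Mx^2$ is bounded, use the central limit theorem.
- If $Mx^2\to\infty$, condition on the cell sizes and use the binomial moderate deviation theorem (Petrov, 1975, Chapter VIII). It states that $\log P(\mathrm{Bin}(j,q)/j>q+x)\sim-jx^2/\{2q(1-q)\}$ when $x\to0$, $jx^2\to\infty$, and $q$ stays away from 0 and 1.

By (13) and the bound on the sum of probabilities, all but $O(\varepsilon^{-1+\kappa/2})$ of these ratios satisfy
$$M\ge\frac{2(1-\kappa)W(y,p)\,\ell}{(\varepsilon'-s)^2}\ge s\cdot\frac{27}2(1-\kappa)W(y,p)\frac{\ell}{\varepsilon'^3}.\tag{14}$$
The second inequality uses $s(\varepsilon'-s)^2\le4\varepsilon'^3/27$. The number of exceptions is $o(1/s)$.

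*Step 3: necessity in (i).* Let $s$ be the mesh, which must tend to zero by Theorem 2(i). Let $y$ be the menu ratio nearest $1/2$. Some ratio in $[1-2\kappa,1-\kappa]$ satisfies (14), and $N\ge M/s$. Let $\varepsilon\to0$ and then $\kappa\to0$. Since $W(1/2,1)=1/4$, the resulting constant is $27/8$.

*Step 4: proof of (ii).* Let $(y,y+s)$ be a longest open subinterval of $[1/5,4/5]$ without a menu ratio. Every subinterval of fixed length $r$ then contains at least $r/s-1$ menu ratios. Sum (14) and let $\kappa\to0$. The number of subjects in $[1/5,4/5]$ is at least $\{\frac{27}2F(y)-o(1)\}\ell/\varepsilon^3$, where
$$F(y)=\int_{1/5}^{4/5}W(y,p)\,dp=\varphi(y)+\varphi(1-y),\qquad\varphi(y)=y\big(\tfrac45-y\big)+y^2\log\tfrac{5y}4 .$$

The function $F$ is symmetric about $1/2$, and $F''(y)=2+2\log\{25y(1-y)/16\}$ decreases on $[1/2,4/5]$. Since $F'(1/2)=0$, the minimum of $F$ on this interval is at an endpoint. Both $F(1/2)=0.3-0.5\log1.6$ and $F(4/5)=0.12-0.04\log4$ exceed $0.0645$.

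Theorem 2(i) with $n=1$ requires another $\{12\int_0^{1/5}c-o(1)\}\ell/\varepsilon^3=(0.32-o(1))\ell/\varepsilon^3$ subjects outside $[1/5,4/5]$. Finally, $13.5\times0.0645+0.32>1.19$. ∎

**Proof of Theorem 4.** Let $\bar Y(p)=(1-p)\tilde m_0(p)+p\tilde m_1(p)$ be the mean outcome of a cluster. Suppose that $d=m_0-m_1\ge0$. The inequalities $E\tilde m_t^2\le m_t$ and $E\tilde m_0\tilde m_1\le m_1$ give
$$\operatorname{Var}\bar Y(p)\le v:=\tfrac14-p(1-p)d-\big(U(p)-\tfrac12\big)^2 .$$
Equality holds for $\tilde m_t(p)=\mathbf 1\{\xi\le m_t(p)\}$ with $\xi$ uniform on $[0,1]$.

Let $\tilde V(p,d)$ be the maximum of $v$ given $d$. For $p\le1/2$, it equals $\frac14-p(1-p)d$ and $(1-p)^2d(1-d)$ on the two ranges in (1). As in Lemma 1(b), $d\tilde V$ peaks at $d=1/\{8p(1-p)\}$ if $p\ge1/4$, and at $d=2/3$ otherwise. Hence
$$\tilde c(p):=\max_dd\,\tilde V(p,d)=\tfrac{27}4c(p)^2\ge\tfrac1{16},\qquad6\int_0^1\tilde c=\frac{37}{108}+\frac{3\log3}{16}.$$
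Lemma 1 thus holds with $\tilde V$ and $\tilde c$. We now repeat the proof of Theorem 2 with $n=1$, making the following changes.

For the upper bound, use $X_k=\bar Y(p_k)-u_z(p_k)$. Theorem 1 is unchanged. Identity (10) holds cluster by cluster, with a nonnegative remainder whose mean is $D_k=O(\varepsilon)$. Therefore $E|\bar Y(p_k)-\bar Y(p^*)|=O(\varepsilon)$ and
$$S_k\le\operatorname{Var}\bar Y(p^*)+\eta^2+O(\varepsilon)\le\tilde V(a,d)+\eta+\eta^2+O(\varepsilon).$$
This replaces (12).

For the lower bound, use the threshold functions above. A cluster reveals one of three types, with probabilities $(r_1,r_2,r_3)=(m_1,d,1-m_0)$ and mean outcomes $(y_1,y_2,y_3)=(1,1-p,0)$. Replace (2) by
$$m_1'=\frac dv\,m_1(1-U),\qquad m_0'=\frac dv\,(1-m_0)U .$$
Both means increase, and $r_i'=(d/v)\,r_i(y_i-U)$ for each $i$. It follows that $U'=-d+\sum_i r_i'y_i=0$ and $\sum_i r_i'^2/r_i=d^2/v$. The function $v$ is concave in the means, so (3) holds as before, and all three probabilities are bounded below. Hence (4) and the right side of (5) remain valid, and Steps 3 and 4 apply without change.

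Since $\tau=\varepsilon^2/\ell\to0$, the conclusion follows as in Corollary 1(ii). ∎
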